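# A Coding Theorem for System Identification: Metric Entropy over Dynamical Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information-theoretic arguments bound the time needed to identify a system from below in terms of the Kolmogorov entropy $H(\varepsilon)$ of its uncertainty set. We determine this time to first order for nonlinear, partially observed plants with finitely many unknown parameters. No controller, at any positive level of sensor noise, identifies the plant asymptotically faster than in $H(\varepsilon)/h$ steps, where $h$ is the largest rate at which the dynamics can be made to expand volumes. Under controllability and identifiability conditions, output feedback with resets approaches this bound for weak bounded noise, up to an explicit rounding of the number of parameters. Without resets, information that has been read out of the state must also be erased from it. For first-order plants with $d$ parameters the optimal time is then $(d/a+(d-1)/b)\log(1/\varepsilon)$, where $a$ and $b$ are the extreme rates of expansion and contraction. Finally, for Hölder uncertainty sets the time exceeds the entropy by at least a factor of order $\log(1/\varepsilon)$.

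## I. Introduction

How many digits of an unknown plant can be learned per unit time? Zames [2] proposed to measure prior uncertainty by metric complexity and to study the time it takes to remove it. Raginsky [1] gave this programme a Shannon-theoretic form. His Meta-Theorem says that reliable identification requires the divergences accumulated along the trajectory to cover the Kolmogorov entropy [3] of the uncertainty set. This is the converse half of a coding theorem. It leaves open which property of the plant plays the role of capacity, and whether any controller attains it.

We answer both questions for plants whose sensor noise has a fixed size and whose process disturbances are below the target accuracy $\varepsilon$. There are three results.

1. With resets, the capacity is the dynamical entropy $h$ of the plant. The identification time is $H(\varepsilon)/h$, in the sense made precise in Theorem 2.
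2. Along a single trajectory there is a second constraint, which involves contraction. Together, the two constraints give the exact time for first-order plants and for a class of higher-order ones (Theorem 3).
3. Metric entropy alone does not determine the time in infinite dimensions. For Hölder balls, the entropy removed per step tends to zero (Theorem 4).

The time complexity of worst-case identification has mostly been studied for stable linear plants [4]. Guarantees for active identification of nonlinear plants, such as [5], concern process noise and errors of order $T^{-1/2}$. Exponential accuracy as such is not a new phenomenon. It occurs in Schalkwijk–Kailath coding [6], which Elia [7] interpreted as stabilization of an unstable linear system. Horbelt and Timmer [9] observed it in parameter estimation for chaotic systems; see also [10], and [11] for chaotic modulation in weak noise.

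The closest work is that of Pedram and Tanaka [8]. They bound the learning rate of a scalar linear system by the capacity of a Gaussian feedback channel, and give conditions under which the bound is attained. To our knowledge, matching bounds for nonlinear plants with several parameters are new, and so is the erasure constraint.

Several of our tools are borrowed. The quantity $h$ is familiar from data-rate theorems for stabilization and state estimation [12], [13]. Our converse uses an auxiliary law, as in [1], [15]. That law is built from Ruelle's cell-counting argument [14] and is combined with the volume argument of data-rate theory. Our controller stabilizes an unstable periodic orbit, as in [17]. Equalizing Lyapunov exponents by exchanging directions is an idea from smooth dynamics [16].

## II. The ingredients: plants, sensors, identification time

We consider the plant
$$
X_{t+1}=F_\theta(X_t,U_t)+W_t,\qquad Y_t=G_\theta(X_t)+\sigma V_t,\qquad t\ge0. \tag{1}
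$$
The state lies in $\mathbb R^n$, and the inputs and outputs lie in Euclidean spaces. The parameter belongs to $\Lambda=\{\theta\in\mathbb R^d:|\theta|\le r\}$, and we call $\theta=0$ the *nominal* plant. The maps $F$ and $G$ have bounded, uniformly continuous first derivatives in all their arguments, including $\theta$. The Jacobian $\partial_xF_0$ has a uniformly bounded inverse.

Each $V_t$ is independent of everything generated before it. It has a fixed density $p$ supported in the unit ball, whose envelope $p_\omega(v)=\sup_{|s|\le\omega}p(v-s)$ satisfies
$$
\int p_\omega\le1+C\omega,\qquad 0<\omega\le1. \tag{2}
$$
The uniform law is an example. Our lower bounds use only (2), so they also hold for Gaussian noise.

Given a target accuracy $\varepsilon$, put
$$
L=\log(1/\varepsilon),\qquad \tau=\varepsilon/L.
$$
The Kolmogorov entropy of $\Lambda$ is $H(\varepsilon)=dL+O(1)$. The initial state and the disturbances satisfy $|X_0|\le\tau$ and $|W_t|\le\tau$. They are otherwise arbitrary: they may be random and may depend on the past.

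A controller chooses $U_t$, possibly at random, from the outputs up to time $t$ and the earlier inputs. If *resets* are allowed, it may also choose a special input for which $F_\theta\equiv0$.

**Definition 1.** The *identification time* is the least $T$ for which some controller and some estimator $\hat\theta$, based on $T$ steps, achieve $\mathbb P(|\hat\theta-\theta|\le\varepsilon)\ge1/2$ for every $\theta\in\Lambda$ and all admissible $X_0$ and $\{W_t\}$. We denote it by $T_{\rm res}(\varepsilon)$ when resets are allowed and by $T_{\rm one}(\varepsilon)$ when they are not.

The numbers $\sigma$ and $r$ are always held fixed as $\varepsilon\to0$. The value $1/2$ is immaterial. Our upper bounds hold with probability one, and our lower bounds hold for any fixed positive probability of success.

## III. Prelude: dynamical entropy and periodic orbits

A *word* $w$ is a finite sequence of inputs, without resets unless stated otherwise. Let $F_{\theta,w}(x)$ be the state to which $w$ steers $x$ in the absence of disturbances, and put $J_w(x)=\partial_xF_{0,w}(x)$. For a matrix $M$ with singular values $s_1\ge\dots\ge s_n$, let
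$$
\phi^+(M)=\sum_i\log^+s_i,\qquad \phi^-(M)=\sum_i\log^+(1/s_i).
$$
Then $\phi^+(M)-\phi^-(M)=\log|\det M|$.

**Definition 2.** Put $h_0=0$ and, for $1\le j\le n$,
$$
h_j=\lim_{m\to\infty}\frac1m\sup_{x,\,|w|=m}\log\,(s_1\cdots s_j)(J_w(x)).
$$
The *dynamical entropy* is
$$
h=\max_jh_j=\lim_{m\to\infty}\frac1m\sup_{x,\,|w|=m}\phi^+(J_w(x)).
$$
The *unstable dimension* $k$ is the least $j$ with $h_j=h$.

The limits exist by subadditivity. For a linear plant, $h$ is the sum of the logarithms of the moduli of the unstable poles, as in Bode's integral.

Call $w$ *closed* if $F_{0,w}(0)=0$. For such a word write
$$
M_w=J_w(0),\qquad S_w=\partial_\theta F_{\theta,w}(0)\big|_{\theta=0}.
$$

**Definition 3.** The plant is *regular* if the following conditions hold.

- **(R1)** $F_0(0,0)=0$, and the linearization of $(F_0,G_0)$ at the origin is controllable and observable.
- **(R2)** The nominal plant can be steered from the origin to any state, and back, in a bounded number of steps.
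- **(R3)** The matrices $M_w$, with $w$ closed, span $\mathbb R^{n\times n}$.
- **(R4)** There are no $v\ne0$ and $\xi:\mathbb R^n\to\mathbb R^n$ such that, for all $x$ and $u$,
$$
\partial_\theta F_0(x,u)\,v=\xi(F_0(x,u))-\partial_xF_0(x,u)\,\xi(x).
$$

The plant is *flag controllable* if there is an $m_0$ such that any complete flag in $\mathbb R^n$ is mapped to any other by $M_w$, for some closed word of length at most $m_0$.

Condition (R4) says that no direction in parameter space is merely a change of state coordinates. In particular, it excludes parameters that affect only the sensor.

Flag controllability is automatic for $n=1$. For $n=2$ it says that any direction can be turned into any other. It holds for the planar plant $F_0=f(x)+u$ if, along some arc, $Df(x)$ has nonreal eigenvalues whose argument $\vartheta(x)$ is not constant. Indeed, $Df(x)^j$ turns each direction by $j\vartheta(x)+O(1)$, and for large $j$ this angle sweeps a full circle along the arc.

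A *cycle* is a closed word that begins with $2n$ zeros. The controller will use these steps for feedback. The next proposition shows that the expansion can be spread evenly over the unstable directions of a cycle.

**Proposition 1.** *Let the plant be regular. Suppose that $j=1$, or that the plant is flag controllable and $1\le j\le n$. For each $\lambda<h_j/j$ there is a cycle $w$ such that $M_w$ has at least $j$ eigenvalues of modulus greater than $e^{\lambda|w|}$.*

*Proof.* By (R2), any trajectory segment can be completed to a cycle by adding boundedly many steps. This changes the logarithms of the singular values by $O(1)$. Hence there are cycles of length $m+O(1)$ whose matrices $P$ satisfy
$$
\log(s_1\cdots s_j)(P)\ge h_jm-O(1).
$$

Suppose $j=1$. By (R3), there are finitely many closed words, with matrices $N_i$, such that $\max_i|\operatorname{tr}(N_iP)|\ge c\|P\|$ for every $P$. So some $N_iP$ has spectral radius at least $c\|P\|/n$, which suffices for large $m$.

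Now assume flag controllability. Let $P=UDV$ and $P'=U'D'V'$ be singular value decompositions with decreasing diagonals, and let $E$ be a permutation matrix. There is a closed word of bounded length whose matrix $N$ satisfies $V'NU=ER$ with $R$ upper triangular. Both $R$ and $R^{-1}$ are bounded. We have
$$
P'NP=U'(D'ED)(D^{-1}RD)V.
$$
Since the diagonal of $D$ is decreasing, $D^{-1}RD$ and its inverse are bounded too. Thus the logarithms of the singular values of $P'NP$ are, up to $O(1)$, sums of those of $P$ and $P'$, paired in any way we choose.

Combine $j$ copies of $P$ in this way, shifting the first $j$ singular values cyclically. The resulting cycle has length $jm+O(1)$. At least $j$ of its singular values equal $(s_1\cdots s_j)(P)$ up to bounded factors.

Write the matrix of this cycle as $UDV$, and append a bounded closed word for which $VNU=R$ is upper triangular. The final matrix is similar to $RD$. Its eigenvalues therefore have the same moduli as the diagonal entries of $D$, up to bounded factors. Taking $m$ large finishes the proof. ∎

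We also need to present the parameters to the unstable directions in general position. The following lemma is proved in Appendix I.

**Lemma 1.** *Let the plant be regular, and let $S^0\in\mathbb R^{n\times d}$. No nonzero polynomial vanishes on the set $\{M_wS^0+S_w:\ w\text{ a cycle}\}$.*

## IV. The converse

The next theorem applies to every controller and does not require regularity. It says that a trajectory along which identification succeeds must contain enough expansion and, in the absence of resets, enough contraction.

Fix a block length $m$ and a horizon $T=Km$. Let $w_i$ be the inputs applied in block $i$, resets included, and put
$$
\Phi^\pm=\sum_{i=0}^{K-1}\phi^\pm\big(J_{w_i}(X_{im})\big).
$$

**Theorem 1.** *There is a constant $c$, depending only on $n$, with the following property. For all $m,\sigma,r$ there are $r'\in(0,r]$ and $C<\infty$ such that the following holds for all small $\varepsilon$. Let $\theta$ and $X_0$ be independent and uniform on the balls of radii $r'$ and $\tau$, and let $W_t=0$. Then, for every controller, every estimator, every $K$ and every real $B$,*
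$$
\mathbb P\big(|\hat\theta-\theta|\le\varepsilon,\ \Phi^+\le B\big)\le C\varepsilon^d e^{B+cK}. \tag{3}
$$
*If the controller uses no resets, then also*
$$
\mathbb P\big(|\hat\theta-\theta|\le\varepsilon,\ \Phi^-\le B\big)\le C\varepsilon^d\tau^{-n}e^{B+cK}. \tag{4}
$$

*Proof.* Condition on any private randomness, so that the inputs and $\hat\theta$ are functions of the output sequence $y$. Using (2), choose $\omega$ with $\int p_\omega\le e^{1/m}$.

Partition $\mathbb R^n$ into cubic cells of side $\delta$, one of them centered at the origin. Choose first $\delta$ and then $r'$ so small that the three statements below hold. They concern any word $w$ of length $m$, any cell with center $z$, any $x$ in that cell, and any $|\theta|\le r'$. We write $J=J_w(z)$.

- **(i)** $|F_{\theta,w}(x)-F_{0,w}(z)-J(x-z)|\le\delta$.
- **(ii)** Throughout the block, the noise-free outputs of plant $\theta$ started at $x$ are within $\sigma\omega$ of those of the nominal plant started at $z$.
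- **(iii)** If $w$ contains no reset, then $\|J^{-1}\partial_xF_{\theta,w}(x)-I\|\le1/2$.

This choice is possible because the derivatives are bounded and uniformly continuous, and $J^{-1}$ is bounded. If $w$ contains a reset, both Jacobians in (iii) vanish.

By (i), the state at the end of the block lies in a rectangular box determined by $(z,w)$, with sides $(\sqrt n\,s_l(J)+2)\delta$ for $l=1,\dots,n$. Let $\mathcal Z(z,w)$ be the set of centers of the cells that meet this box. Then
$$
\log|\mathcal Z(z,w)|\le\phi^+(J)+c_1,
$$
where $c_1$ depends only on $n$.

The *itinerary* $\mathbf z=(z_0,\dots,z_K)$ of a trajectory lists the centers of the cells containing $X_0,X_m,\dots,X_{Km}$. For small $\varepsilon$ we have $z_0=0$. Put $\bar\Phi^\pm=\sum_i\phi^\pm(J_{w_i}(z_i))$. By (iii), $\bar\Phi^\pm\le\Phi^\pm+nK\log2$.

We now define an auxiliary law $\mathbb Q$ of the pair $(\mathbf z,y)$. Start from $z_0=0$. In block $i$, run the controller on the nominal plant started at $z_i$, with noise density $p_\omega/\int p_\omega$. Then draw $z_{i+1}$ uniformly from $\mathcal Z(z_i,w_i)$.

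Suppose that $(\theta,x_0)$ has itinerary $\mathbf z$ under the inputs determined by $y$. By (ii), the true density of $y$ given $(\theta,x_0)$ is at most $e^{\bar\Phi^++(c_1+1)K}$ times the $\mathbb Q$-density of $(\mathbf z,y)$. Let $\pi$ be the prior law of $(\theta,X_0)$. Summing over itineraries, we obtain for any event $\mathcal E$
$$
\mathbb P(\mathcal E)\le e^{(c_1+1)K}\,\mathbb E_{\mathbb Q}\Big[e^{\bar\Phi^+}\,\pi\big\{(\theta,x_0):\ (\theta,x_0,y)\in\mathcal E,\ \text{the itinerary is }\mathbf z\big\}\Big]. \tag{5}
$$
For fixed $y$, the condition $|\hat\theta(y)-\theta|\le\varepsilon$ has prior probability at most $(\varepsilon/r')^d$. This proves (3).

Now suppose there are no resets, and fix $y$, $\theta$ and $\mathbf z$. By (iii), each block map is injective on its cell. The modulus of its Jacobian determinant there is at least $2^{-n}|\det J_{w_i}(z_i)|$. The initial states with itinerary $\mathbf z$ are therefore mapped injectively into the single cell around $z_K$, and their volume is at most
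$$
\delta^n\,2^{nK}\,e^{\bar\Phi^--\bar\Phi^+}.
$$
Their prior probability is at most $C\tau^{-n}$ times this volume. On substitution into (5), the factor $e^{\bar\Phi^+}$ cancels, and (4) follows. ∎

The cancellation in the last step explains the second constraint. Expansion that is not offset by contraction eventually magnifies the error in the initial state. From then on, the sensor reports digits of that error, which say nothing about $\theta$.

## V. The coding theorem

**Theorem 2.** *(a) For all $\sigma,r>0$,*
$$
\liminf_{\varepsilon\to0}\frac{T_{\rm res}(\varepsilon)}{H(\varepsilon)}\ge\frac1h.
$$
*If $h>0$ and $T\le(1-\gamma)H(\varepsilon)/h$ for a fixed $\gamma>0$, then the worst-case probability of success tends to zero.*

*(b) Let the plant be regular with $h>0$. Suppose that $k=1$ or that the plant is flag controllable. For every $\gamma>0$ and all sufficiently small $\sigma,r>0$,*
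$$
\limsup_{\varepsilon\to0}\frac{T_{\rm res}(\varepsilon)}{H(\varepsilon)}\le\frac{1+\gamma}{h}\cdot\frac{k\lceil d/k\rceil}{d}.
$$

Thus, under the hypotheses of (b) and whenever $k$ divides $d$, the *identification capacity* is
$$
\sup_{\sigma,r>0}\ \liminf_{\varepsilon\to0}\frac{H(\varepsilon)}{T_{\rm res}(\varepsilon)}=h.
$$
For other $d$, the two bounds differ by a factor of at most $1+(k-1)/d$.

*Proof of (a).* Round $T$ up to a multiple of $m$. By Definition 2, every trajectory has $\Phi^+\le T(h+\eta_m)$, where $\eta_m\to0$. By (3), the probability of success is at most
$$
C\exp\{-dL+T(h+\eta_m+c/m)\}.
$$
Both claims follow by choosing $m$ large and letting $\varepsilon\to0$.

*Proof of (b).* We proceed in four steps.

*Step 1: the experiment.* Fix $\lambda\in(0,h/k)$ and take a cycle $w_*$ from Proposition 1 with $j=k$. Write $m=|w_*|$, $M=M_{w_*}$ and $S=S_{w_*}$. Choose $\mu\ge e^{\lambda m}$ so that no eigenvalue of $M$ has modulus $\mu$ and at least $k$ have larger modulus. Let $\Pi$ be the spectral projection associated with the latter.

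Since $M-I$ is invertible on the range of $\Pi$, there is an $n\times d$ matrix $\Gamma$ with
$$
\Pi\Gamma=\Gamma,\qquad M\Gamma+\Pi S=\Gamma.
$$
Let $q=\lceil d/k\rceil$. For matrices $S_1,\dots,S_q$, consider the linear map
$$
\Delta\mapsto\big((\Pi S_i-\Gamma)\Delta\big)_{i=1}^q. \tag{6}
$$
Since $q\operatorname{rank}\Pi\ge d$, the sum of the squares of its $d\times d$ minors is a nonzero polynomial in $(S_1,\dots,S_q)$. Applying Lemma 1 to one variable at a time, we find cycles $w_1,\dots,w_q$ for which (6) is injective with $S_i=S_{w_i}$.

The experiment consists of $q$ passes. Pass $i$ is a reset, followed by $w_i$, followed by
$$
\ell=\lceil\log(1/\tau)/\log\mu\rceil
$$
copies of $w_*$. The total duration is at most $(1+o(1))\,qL/\lambda$.

*Step 2: the feedback.* In each cycle, the controller applies the first $n$ zeros and estimates the state from the outputs, using the linearization at the origin. It replaces the next $n$ zeros by inputs, linear in this estimate, that would steer the linearization to the origin. Both operations are possible by (R1). The rest of the cycle is applied unchanged.

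A cycle started at a small state $x$ then ends at a state of norm at most $o(|x|)+C(\sigma+r+\tau)$. Within the cycle, the states and inputs differ from their nominal values by at most $C(|x|+\sigma+r+\tau)$. Only finitely many different cycles are used. By induction, for any $\eta>0$ the whole experiment stays within $\eta$ of its nominal trajectory once $\sigma$, $r$ and $\tau$ are small. This holds for all admissible noises and disturbances, and for any $\ell$.

*Step 3: the estimator.* Let $\hat\theta\in\Lambda$ be any parameter that reproduces the observed record with some admissible initial state and disturbances, and some noises $|V_t|\le1$. The true parameter qualifies. The controller is a deterministic function of the outputs, so Step 2 applies to the trajectory of $\hat\theta$ as well as to the true one.

Let $\Delta=\hat\theta-\theta$, and let $e$ be the difference of the two states. The two trajectories have the same inputs. By the mean value theorem, a cycle $w$ therefore changes $e$ to
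$$
e'=M_we+S_w\Delta+\rho,\qquad |\rho|\le\zeta(|e|+|\Delta|)+C\tau. \tag{7}
$$
Here $\zeta>0$ can be made as small as we wish by reducing $\sigma$ and $r$. The constants below do not depend on $\zeta$ or $\varepsilon$. After the reset and the cycle $w_i$,
$$
e=S_i\Delta+O(\zeta|\Delta|+\tau). \tag{8}
$$

*Step 4: the error.* Choose norms on the range and the kernel of $\Pi$, and numbers $1<\mu_0<\mu<\mu_1$, such that $M$ expands the range by at least $\mu_1$ and has norm at most $\mu_0$ on the kernel. Put
$$
z=\Pi e-\Gamma\Delta,\qquad \beta=|(I-\Pi)e|+A\,(|\Delta|+\tau/\zeta).
$$
Here $A\ge1$ is a constant large enough that $|(I-\Pi)S\Delta|\le(\mu_0-1)A|\Delta|$ for all $\Delta$. By (7), one copy of $w_*$ gives $z'=Mz+\Pi\rho$, and
$$
|z'|\ge\mu_1|z|-C\zeta(|z|+\beta),\qquad \beta'\le\mu_0\beta+C\zeta(|z|+\beta).
$$
For small $\zeta$ it follows that
$$
|z|\ge\sqrt\zeta\,\beta\quad\Longrightarrow\quad |z'|\ge\mu|z|\ge\sqrt\zeta\,\beta'.
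$$
So if $|z|\ge\sqrt\zeta\beta$ before the first copy of $w_*$, then $|z|$ grows by a factor of at least $\mu^\ell\ge1/\tau$. By Step 2, $|z|$ is bounded at the end of the pass. In either case, then, before the first copy of $w_*$ we have
$$
|z|\le\sqrt\zeta\,\beta+C\tau.
$$
Together with (8), this gives
$$
|(\Pi S_i-\Gamma)\Delta|\le C\sqrt\zeta\,|\Delta|+C\tau/\sqrt\zeta,\qquad i=1,\dots,q.
$$
The map (6) is injective and does not depend on $\zeta$. Fixing $\zeta$ small enough, we get $|\Delta|\le C\tau/\sqrt\zeta$. Since $\tau=\varepsilon/L$, this is at most $\varepsilon$ for small $\varepsilon$. Taking $\lambda$ close to $h/k$ completes the proof. ∎

As an example, consider the second-order plant with one input and one output
$$
X_{t+1}=f(X_t)+\sum_{i=1}^d\theta_ig_i(X_t)+\alpha X_{t-1}+U_t,\qquad Y_t=X_t+\sigma V_t,
$$
written in the form (1) with state $(X_t,X_{t-1})$. Assume that $0<\alpha\le1$, that $f(0)=0$, and that $f$ is not affine. Assume also that $g_1,\dots,g_d$ and $1-\alpha-f'$ are linearly independent.

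Conditions (R1) and (R2) are immediate. The Jacobians $\left(\begin{smallmatrix}f'(x)&\alpha\\1&0\end{smallmatrix}\right)$ generate the full matrix algebra, which gives (R3). The identity in (R4) forces both components of $\xi$ to equal one constant, so it is excluded by the linear independence.

The determinants have modulus $\alpha$, so $h_2\le0$. Put $D=\sup|f'|$ and suppose $D+\alpha>1$. Entrywise comparison bounds $h_1$ from above, and holding the state at a point where $|f'|$ is close to $D$ bounds it from below. Hence $k=1$, and for every $d$ the identification capacity equals
$$
h=\log\frac{D+\sqrt{D^2+4\alpha}}2.
$$

## VI. Identification along a single trajectory

Without resets, inequality (4) comes into play. Define the extreme rates of volume expansion and contraction by
$$
a=h_n,\qquad b=\lim_{m\to\infty}\frac1m\sup_{x,\,|w|=m}\log\frac1{|\det J_w(x)|},
$$
and assume that both are positive. We shall use the condition
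$$
\limsup_{m\to\infty}\frac1m\sup_{x,\,|w|=m}\left[\frac{\phi^+(J_w(x))}a+\frac{\phi^-(J_w(x))}b\right]\le1. \tag{9}
$$
It says that expanding some directions while contracting others is no more efficient than alternating between the two extremes. It holds automatically when $n=1$, since one of the two terms then vanishes.

**Theorem 3.** *(a) If (9) holds, then for all $\sigma,r>0$,*
$$
\liminf_{\varepsilon\to0}\frac{T_{\rm one}(\varepsilon)}{L}\ge\frac da+\frac{d-n}b.
$$

*(b) Let the plant be regular and flag controllable, and put $\bar d=n\lceil d/n\rceil$. For every $\gamma>0$ and all sufficiently small $\sigma,r>0$,*
$$
\limsup_{\varepsilon\to0}\frac{T_{\rm one}(\varepsilon)}{L}\le\frac{\bar d}a+\frac{\bar d-n}b+\gamma.
$$

*In particular, for every regular first-order plant with $a,b>0$, the optimal constant is $d/a+(d-1)/b$.*

*Proof.* (a) Apply (3) with $B=dL-cK-\sqrt L$, and (4) with $B=(d-n)L-cK-\sqrt L$. The right-hand sides are $Ce^{-\sqrt L}$ and $CL^ne^{-\sqrt L}$, and both tend to zero. So if the probability of success is at least $1/2$, some trajectory satisfies both
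$$
\Phi^+>dL-cK-\sqrt L\qquad\text{and}\qquad \Phi^->(d-n)L-cK-\sqrt L.
$$
By (9), every trajectory satisfies $\Phi^+/a+\Phi^-/b\le T(1+\eta_m)$, where $\eta_m\to0$. Substitute $K=T/m$, let $\varepsilon\to0$, and then let $m\to\infty$.

(b) Use the experiment of Theorem 2 with $n$ in place of $k$ and with $0<\lambda<a/n$. There are $q=\bar d/n$ passes. The first needs no reset, because $|X_0|\le\tau$. We replace each of the other resets by an erasure phase.

Fix $0<\lambda'<b/n$. Run the construction of Proposition 1 with $j=n$, starting from cycles with $\log|\det P|\le-bm+O(1)$. It gives a cycle $w_-$ such that $M_{w_-}$ has spectral radius less than $\nu=e^{-\lambda'|w_-|}$. Put $S^0=(I-M_{w_-})^{-1}S_{w_-}$.

Apply $w_-$ with the feedback of Step 2. By (7), in a suitable norm and for small $\zeta$,
$$
|e'-S^0\Delta|\le\nu\,|e-S^0\Delta|+C(\zeta|\Delta|+\tau).
$$
After $\lceil\log\tau/\log\nu\rceil$ copies of $w_-$, which take $(1+o(1))L/\lambda'$ steps, we therefore have
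$$
e=S^0\Delta+O(\zeta|\Delta|+\tau).
$$
Hence (8) holds with $S_1=S_{w_1}$ and with $S_i=M_{w_i}S^0+S_{w_i}$ for $i\ge2$. By Lemma 1, the cycles $w_i$ can again be chosen so that (6) is injective. Steps 2–4 are unchanged.

The total duration is at most $(1+o(1))L\,[q/\lambda+(q-1)/\lambda']$. Let $\lambda\to a/n$ and $\lambda'\to b/n$. ∎

Consider the first-order nonlinear plant of [1], with the noise moved to the sensor:
$$
X_{t+1}=f(X_t)+\sum_{i=1}^d\theta_ig_i(X_t)+U_t+W_t,\qquad Y_t=X_t+\sigma V_t.
$$
It is regular if $f(0)=0$ and the functions $g_1,\dots,g_d,1-f'$ are linearly independent. Here $a=\log\sup|f'|$ and $b=-\log\inf|f'|$.

Suppose, for instance, that the slope of $f$ ranges over $[1/2,2]$. In the limit of small $\sigma$ and $r$, each further binary digit of accuracy then costs $d$ steps with resets and $2d-1$ steps without them.

## VII. Infinite-dimensional uncertainty sets

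In Theorem 2, each amplification by the factor $1/\varepsilon$ yields about $L$ nats per unstable direction. The entropy of a Hölder ball is distributed differently: most of it lies in many small coefficients, each of which carries only $O(1)$ nats. The next theorem shows that no controller can share the cost of amplification among them.

**Theorem 4.** *Let $s>1$, and let $f_0:\mathbb R^n\to\mathbb R^n$ have a bounded Lipschitz derivative. Consider*
$$
X_{t+1}=f(X_t)+U_t+W_t,\qquad Y_t=X_t+\sigma V_t.
$$
*Let $\Lambda$ consist of all $f$ such that $f-f_0$ is supported in $[0,1]^n$ and has $C^s$ norm at most $r$. Measure the error in the uniform norm, so that $H(\varepsilon)\asymp\varepsilon^{-n/s}$ [3]. For all $\sigma,r>0$ there is a $c>0$ such that, for small $\varepsilon$,*
$$
T_{\rm res}(\varepsilon)\ge c\,H(\varepsilon)\log(1/\varepsilon).
$$

The proof is given in Appendix II. The identification capacity of such a set is thus zero, however large $h$ may be.

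## VIII. Conclusion

For the finite-dimensional uncertainty sets of Theorem 2, identification time is the ratio of two entropies: the metric entropy of the uncertainty set and the dynamical entropy of the plant. This gives a matching converse and achievability pair for the programme of [1], [2]. Along a single trajectory, contraction is a second resource, and for first-order plants its cost is determined exactly.

The converses hold at every noise level. The matching controllers require weak bounded noise and a small uncertainty set. We have not determined the capacity at a given large noise level or for Gaussian noise. Nor have we determined it for plants with $k\ge2$ that are not flag controllable, or for single trajectories when (9) fails.

## Appendix I. Proof of Lemma 1

We use three standard facts about complex linear algebraic groups [18], [19].

- The Zariski closure in $GL_N(\mathbb C)$ of a semigroup is a group.
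- A closed subgroup of a vector group is a linear subspace.
- A closed subgroup of $GL_n(\mathbb C)$ that acts irreducibly is reductive, so its finite-dimensional rational representations are completely reducible.

The initial $2n$ zeros of a cycle only change $S^0$, so it suffices to prove the lemma for closed words. By the chain rule, the matrices
$$
\begin{pmatrix}M_w&S_w\\0&I_d\end{pmatrix},\qquad w\text{ closed},
$$
form a semigroup. Let $\mathcal G$ be its Zariski closure in $GL_{n+d}(\mathbb C)$. Let $\mathcal T$ be the subgroup whose upper left block is $I_n$, regarded as a linear subspace of $\mathbb C^{n\times d}$.

Conjugation shows that $\mathcal T$ is invariant under left multiplication by every $M_w$. By (R3), it is invariant under left multiplication by every matrix. Hence $\mathcal T=\{S:SE=0\}$ for some subspace $E\subseteq\mathbb C^d$.

Suppose that $E$ contains some $v\ne0$. The action of $\mathcal G$ on $\mathbb C^n\oplus\mathbb Cv$ is trivial on $\mathcal T$. It therefore factors through $\mathcal G/\mathcal T$, which is an irreducible closed subgroup of $GL_n(\mathbb C)$. By complete reducibility, $\mathbb C^n$ has an invariant complement, spanned by a vector $(s,v)$. Thus
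$$
M_ws+S_wv=s\qquad\text{for every closed }w. \tag{10}
$$
Taking real or imaginary parts, we may assume that $s$ and $v\ne0$ are real.

We now use a coboundary construction of the kind introduced by Livšic [20]. Given $x$, choose a word $w$ that steers the origin to $x$, and put
$$
\xi(x)=J_w(0)s+\partial_\theta F_{\theta,w}(0)\big|_{\theta=0}\,v.
$$
This does not depend on $w$. Indeed, follow two choices of $w$ by the same word $w'$ steering $x$ to the origin. By (10), the two candidate values have the same image under the invertible matrix $J_{w'}(x)$.

Appending one input $u$ to $w$ shows that $\xi$ satisfies the identity excluded by (R4). Therefore $E=0$, and $\mathcal G$ contains all translations of $\mathbb C^{n\times d}$. A polynomial that vanishes on the semigroup orbit of $S^0$ vanishes on its $\mathcal G$-orbit, and this is the whole space. ∎

## Appendix II. Proof of Theorem 4

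Divide $[0,1]^n$ into an even number $N\asymp\varepsilon^{-n/s}$ of equal cubes. In the $j$th cube place a rescaled copy $\psi_j$ of a fixed smooth bump of height one. If the constant in $N$ is small enough, then
$$
g_\theta=100\,\varepsilon\sum_{j=1}^N\theta_j\psi_j\,e_1
$$
satisfies $f_0+g_\theta\in\Lambda$ for all $\theta\in[-1,1]^N$. Put $\kappa=(1-1/s)/4$. The Lipschitz constant of $g_\theta$ is then $O(\varepsilon^{4\kappa})$.

An $\varepsilon$-accurate estimate of $f$ yields an estimate $\hat\theta$ with $|\hat\theta-\theta|\le\sqrt N/100$. Let $\theta$ be uniform on $[-1,1]^N$, let $X_0=0$, and suppose $T\le c_0NL$. We show that, for small $c_0$, this accuracy is reached with probability tending to zero.

*Choice of the disturbance.* Put $\delta=\varepsilon^{1-\kappa}$ and $Z_t=X_t+\delta V_t'$, where the $V_t'$ are independent standard Gaussian vectors. Reveal the $Z_t$ to the estimator. At a reset, let $W_t=0$. At any other step, choose $W_t$ so that
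$$
X_{t+1}=f_0(Z_t)+Df_0(Z_t)(X_t-Z_t)+g_\theta(Z_t)+U_t, \tag{11}
$$
unless this requires $|W_t|>\tau$, in which case let $W_t=0$.

The event $\mathcal A=\{\max_{t\le T}|V_t'|\le L\}$ has probability tending to one. On $\mathcal A$, the disturbance required by (11) has norm at most
$$
C(\delta L)^2+C\varepsilon^{4\kappa}\delta L,
$$
which is below $\tau$ for small $\varepsilon$. So on $\mathcal A$, equation (11) holds at every step that is not a reset.

*Two changes of measure.* On $\mathcal A$, by (2), the density of $Y_t$ is at most $1+C\delta L$ times a fixed probability density centered at $Z_t$. Also, the uniform density on $[-1,1]^N$ is at most $3^N$ times the standard Gaussian density.

Consider the model in which $\theta$ is standard Gaussian, (11) holds at every step that is not a reset, and $Y_t$ is generated from $Z_t$ alone. The original probability of succeeding on $\mathcal A$ is at most
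$$
3^Ne^{C\delta LT}=3^Ne^{o(N)}
$$
times the probability of success in this model.

*The posterior.* In the new model, given the record $(Y,Z,U)$, the vector of states $(X_1,\dots,X_T)$ equals $x^0+100\,\varepsilon\,\mathsf K\Psi\theta$. The quantities $x^0$, $\mathsf K$ and $\Psi$ are functions of the record.

The matrix $\Psi$ has blocks $\psi_j(Z_t)e_1$, or zero at resets. Since the bumps have disjoint supports, $\|\Psi\|_F^2\le T$. The matrix $\mathsf K^{-1}$ is block bidiagonal. Its diagonal blocks are identities, and its subdiagonal blocks are $-Df_0(Z_t)$, or zero at resets.

The kernels that generate the $U_t$ and $Y_t$ do not involve $\theta$. The posterior of $\theta$ is therefore Gaussian with covariance
$$
(I+\mathsf S^{\mathsf T}\mathsf S)^{-1},\qquad \mathsf S=100\,\varepsilon^\kappa\,\mathsf K\Psi.
$$

We have $\det\mathsf K=1$, and every singular value of $\mathsf K$ is at least $1/D$, where $D=2+\sup\|Df_0\|$. Hence the number of singular values exceeding $\varepsilon^{-\kappa/2}$ is at most
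$$
\frac{2nT\log D}{\kappa L}\le\frac N4,
$$
provided $c_0$ is small. Consequently, $\mathsf S$ is the sum of a matrix of rank at most $N/4$ and a matrix whose squared Frobenius norm is at most $10^4\varepsilon^\kappa T$. The latter is at most $N/4$ for small $\varepsilon$. So at most $N/2$ singular values of $\mathsf S$ exceed one.

The posterior thus has variance at least $1/2$ in every direction of some subspace of dimension $N/2$. Its marginal density on that subspace is at most one. A ball of radius $\sqrt N/100$ in that subspace has volume at most $(4\pi e\cdot10^{-4})^{N/4}$.

The original probability of success is therefore at most
$$
\mathbb P(\mathcal A^c)+e^{o(N)}\big(81\cdot4\pi e\cdot10^{-4}\big)^{N/4}.
$$
The base of the power is less than $0.28$, so the bound tends to zero. ∎
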